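\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Sp}{(\mathcal{S})}
\newcommand{\Spe}{(\mathcal{S}_\e)}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\schema}[2]{\par\medskip\noindent\fbox{\begin{minipage}{.96\textwidth}\begin{center}\textsc{#1}\end{center}#2\end{minipage}}\par\medskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Failure of vanishing viscosity with two levels]{Failure of vanishing viscosity for a two-level linear-quadratic mean-field control problem}
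\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a linear-quadratic problem with two levels: a planner commits to a Lipschitz feedback, and a population responds by playing a mean-field game. We give examples in which the value of the planner is zero for every viscosity $\e>0$ and strictly positive for $\e=0$. They have identical agents in dimension one, and agents with private destinations in any dimension. The time-integrated Lipschitz constant needed to bring the value to zero is of order $1/\e$. For identical, uncoupled agents that start on a half-line, we compute the exact limit of the value when this constant is at most $\kappa/\e$.
\end{abstract}

\maketitle

\section{Introduction}

Additive noise is usually harmless in Linear-Quadratic (LQ) problems: it changes the cost, but not the optimal feedback. Ciampa and Rossi \cite{CR1} used this fact to justify the vanishing viscosity method for LQ mean-field control. They work with controls in $\U=L^1((0,T);\Lip(\R^d))$ and prove that optimal controls, trajectories and costs all converge when a diffusion term $\e\Delta\mu_t$ is switched off.

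They close their article by proposing two extensions. The first concerns more general coercive costs, and they treat it in \cite{CR2} when the control cost is sufficiently convex. The second couples a mean-field control problem with a mean-field game, so that there are {\bf two levels of optimization}. In this article we show that the result of \cite{CR1} does not extend in this second direction, even with linear dynamics and quadratic costs.

No two-level model is specified in \cite{CR1}. We adopt the Stackelberg formulation, in which a {\bf planner} announces $u\in\U$ and each {\bf agent} then adds a velocity $\alpha$ of its own, at a quadratic price. For identical agents, the state equation is the system
\begin{equation*}
\begin{cases}
\partial_t\mu_t+\dive((u-\nabla v)\mu_t)=\e\Delta\mu_t,\\
-\partial_tv-u\cdot\nabla v+\frac12|\nabla v|^2=\e\Delta v,
\end{cases}
\end{equation*}
with $v(T,\cdot)$ quadratic and $\alpha=-\nabla v$. The planner minimizes one of the costs allowed in \cite{CR1}. Let $V_\e$ be the infimum. We answer two questions.
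\begin{itemize}
\item Does $V_\e$ converge to $V_0$? Not in general: we have $V_\e=0<V_0$ for all $\e>0$ in the two situations of Theorem \ref{t:gap}. The first includes identical agents on the line. The second, in any dimension, has private destinations that surround the goal of the planner.
\item Which bound on the feedback restores convergence? For the scalar problem of Theorem \ref{t:sharp}, a bound on $\int_0^T\Lip(u(t,\cdot))\de t$ that diverges more slowly than $1/\e$ suffices, and this cannot be improved. Under the bound $\kappa/\e$ we find the limit explicitly.
\end{itemize}

The related results on vanishing viscosity that we know have one level of optimization, see e.g. \cite{ChD,CG} for recent convergence rates. There is a counterexample in \cite[Section 5]{CR2}, but it concerns the convergence of optimal controls, and its control cost is not strictly convex. Here both control costs are strictly convex, and the values themselves do not converge.

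LQ mean-field games with a leader are studied by Riccati methods in \cite{MB,WXZL}, among others. For differential games, it is classical that a leader can influence a follower through the derivative of its feedback, and can sometimes enforce its preferred outcome by threats \cite{BS,PC}. Stochastic versions with a fixed noise are found in \cite{BCS,HHHP}. Our proof of $V_\e=0$ uses an idea of Mirrlees \cite{M}: under Gaussian noise, a very heavy and very rare penalty gives incentives at almost no cost. In our setting the penalty has to be produced by a Lipschitz drift, which the planner pays for. To our knowledge, the obstruction at $\e=0$, the resulting jump of the value and the threshold $1/\e$ are new.

The article is organized as follows. Section \ref{s-problem} contains the problems and the main results. In Section \ref{s-agents} we describe how agents react to a given feedback. We build feedbacks for the viscous problem in Section \ref{s-visc} and for the deterministic one in Section \ref{s-det}. Section \ref{s-proof} contains the lower bounds and the proofs of the main results, and Section \ref{s-concl} some open questions.

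\subsection{Notation}
The transpose of $M$ is $M'$, and $s_+=\max\{s,0\}$. The barycenter of a measure $\mu$ is $\bar\mu$. The set $\U$ consists of the measurable maps $u:(0,T)\times\R^d\to\R^d$ with $u(\cdot,0)\in L^1$ and with finite {\em gain}
$$
[u]:=\int_0^T\Lip(u(t,\cdot))\de t.
$$
We call $u$ {\em regular} if $|u(t,0)|+\Lip(u(t,\cdot))$ is bounded in $t$. We write $g_z(y):=\frac12|y-z|^2$. The constant $C$ may change from line to line.

\section{Problem statement}\label{s-problem}

The data are a horizon $T>0$, a coupling constant $\sigma\geq0$ and two compactly supported probability measures $\mu_0,\nu$ on $\R^d$, with $\mu_0$ absolutely continuous. An agent has an initial position $x$ and a destination $\theta$, distributed as $\mu_0\otimes\nu$. The agents are identical when $\nu$ is a Dirac mass. Given $u\in\U$ and a forecast $m\in\R^d$ of the final barycenter:
\begin{itemize}
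\item the position of the agent solves
\begin{equation}\label{e:dyn}
\de X_t=(u(t,X_t)+\alpha_t)\de t+\sqrt{2\e}\de W_t,\qquad X_0=x;
\end{equation}
\item the agent chooses $\alpha$ to minimize
\begin{equation}\label{e:agent}
\E\left[\frac12\int_0^T|\alpha_t|^2\de t+g_z(X_T)\right],\qquad z:=\theta-\sigma m.
\end{equation}
\end{itemize}
We call $z$ the {\em target} and the integral term the {\em effort}. Targets that are affine in the barycenter are standard in LQ mean-field games \cite{HCM}. For $\e=0$ we take $\alpha\in L^2((0,T);\R^d)$. For $\e>0$ we take progressively measurable controls in the weak formulation.

An {\em equilibrium} for $u$ is a vector $m$ together with a measurable family of controls, optimal for a.e. $(x,\theta)$, such that the distribution $\mu_t$ of $X_t$ over the whole population satisfies $\bar\mu_T=m$.

\schema{Problem $\Sp$}{Let $\e=0$. Find the infimum $V_0$ of
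$$
J(\mu,u)=\frac12\int_0^T\int_{\R^d}|u(t,x)|^2\de\mu_t\de t+\frac12\int_{\R^d}|x|^2\de\mu_T
$$
over all $u\in\U$ and all equilibria for $u$.}

\schema{Problem $\Spe$}{Let $\e>0$. Find the corresponding infimum $V_\e$, and the infimum $V_\e(\Lambda)$ under the additional constraint $[u]\leq\Lambda$.}

If the agents are passive, i.e. $\alpha=0$, these are instances of the problems of \cite{CR1}, with $B=R=Q_T=I$ and all other matrices zero. We will use one of the following hypotheses.
\begin{itemize}
\item[(H1)] $d=1$, and both $\mu_0$ and $\nu$ give positive mass to $(0,\infty)$.
\item[(H2)] $d\geq1$, and the origin is interior to the convex hull of $\supp\nu$.
\end{itemize}

\begin{Theorem}\label{t:gap}
For all data as above:
\begin{itemize}
\item[$(i)$] $V_\e=0$ for every $\e>0$;
\item[$(ii)$] there is $\kappa_1>0$ such that $V_\e(\kappa_1/\e)\to0$ as $\e\to0$.
\end{itemize}
If {\rm(H1)} or {\rm(H2)} holds, then moreover:
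\begin{itemize}
\item[$(iii)$] $V_0>0$;
\item[$(iv)$] there is $\kappa_0>0$ such that $\liminf_{\e\to0}V_\e(\kappa_0/\e)>0$.
\end{itemize}
\end{Theorem}

In the simplest scalar case we describe the whole transition.

\begin{Theorem}\label{t:sharp}
Let $d=1$, $\sigma=0$, $\nu=\delta_L$ with $L>0$, and $\supp\mu_0\subset[0,\infty)$. For $\kappa\in[0,\infty]$ set
$$
\Psi(\kappa):=\frac12\int\min\left\{\frac{x^2}{1+T},\ (L-2\sqrt\kappa)_+^2\right\}\de\mu_0(x).
$$
Then $V_0=\Psi(0)$. If $\Lambda_\e\to\infty$ and $\e\Lambda_\e\to\kappa$ as $\e\to0$, then $V_\e(\Lambda_\e)\to\Psi(\kappa)$.
\end{Theorem}

Thus the limit is zero exactly when $\kappa\geq L^2/4$. If $T=L=1$ and $\mu_0$ is uniform on $[2,3]$, then $\Psi(\kappa)=\frac12(1-2\sqrt\kappa)_+^2$, and every $\kappa>0$ gives a limit below $V_0$. The next result shows that the restriction to $d=1$ in (H1) cannot be dropped.

\begin{proposition}\label{p:nogap}
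If $d\geq2$, $\sigma=0$ and $\nu=\delta_L$ with $L\in\R^d$, then $V_0=0$.
\end{proposition}

These results are proved in Section \ref{s-proof}.

\begin{remark}
The way equilibria are selected plays no role. Our lower bounds hold for all equilibria, and our upper bounds use feedbacks with a unique equilibrium. Under {\rm(H1)} with $\nu=\delta_L$, no information is hidden from the planner.
\end{remark}

\section{The response of the agents}\label{s-agents}

In this section we recall how to solve \eqref{e:dyn}-\eqref{e:agent}. We allow any horizon $t_1\leq T$ and any continuous final cost $\varphi\geq0$, since we will concatenate feedbacks.

\subsection{The deterministic response}
Let $v$ be continuous and piecewise $C^1$ in time, with $\nabla v$ regular, and let it solve
\begin{equation}\label{e:HJ}
\partial_tv+u\cdot\nabla v=\tfrac12|\nabla v|^2,\qquad v(t_1,\cdot)=\varphi.
\end{equation}
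Along any trajectory we have
$$
\frac12\int_0^{t_1}|\alpha_t|^2\de t+\varphi(X_{t_1})=v(0,x)+\frac12\int_0^{t_1}|\alpha_t+\nabla v(t,X_t)|^2\de t.
$$
Hence the optimal trajectory is unique, and $\alpha_t=-\nabla v(t,X_t)$. We will often choose $v$ first. If $\Phi_t$ is a smooth family of diffeomorphisms with $\Phi_{t_1}=\mathrm{id}$ and $\varphi$ is $C^1$, then \eqref{e:HJ} is solved by
\begin{equation}\label{e:param}
v(t,\cdot)=\varphi\circ\Phi_t,\qquad u=w+\tfrac12\nabla v,\qquad w:=-(D\Phi_t)^{-1}\partial_t\Phi_t,
\end{equation}
because $\partial_tv+w\cdot\nabla v=0$.

\subsection{The viscous response}
Let $\e>0$. From now on $\bP$ is the Wiener measure, $\E$ is its expectation, and $X$ is the solution of \eqref{e:dyn} with $\alpha=0$, viewed as a function of $W$. The expected effort is at least $2\e$ times the relative entropy of the law of $W+(2\e)^{-1/2}\int_0^\cdot\alpha\de t$ with respect to $\bP$, and every law of finite entropy is realized with equality, see \cite{Le}. By the Gibbs variational principle, the optimal cost is $-2\e\log\E[e^{-\varphi(X_{t_1})/2\e}]$. Moreover, every optimal trajectory is distributed as $X$ under the probability proportional to $e^{-\varphi(X_{t_1})/2\e}\,\bP$. For the cost \eqref{e:agent}, this probability is
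\begin{equation}\label{e:gibbs}
\Q_{x,z}:=\frac{e^{-g_z(X_T)/2\e}}{\E[e^{-g_z(X_T)/2\e}]}\,\bP.
\end{equation}

Let $M(m)$ be the final barycenter produced by the forecast $m$. The Jacobian in $z$ of the mean of $X_T$ under $\Q_{x,z}$ is the covariance matrix of $X_T$ divided by $2\e$. Since $\sigma\geq0$, the continuous map $-M$ is monotone, so $m\mapsto m-M(m)$ has exactly one zero. The equilibrium is therefore unique in law. From $|m|^2=m\cdot M(m)\leq m\cdot M(0)$ we get
\begin{equation}\label{e:m}
|m|\leq|M(0)|.
\end{equation}

\subsection{The displacement due to the agent}
For a trajectory $X$, put
$$
\Xi:=|X_T|^2+\int_0^T|u(t,X_t)|^2\de t,\qquad \zeta:=X_T-x-\int_0^Tu(t,X_t)\de t.
$$
Then $2J$ is the average of $\Xi$ over the population, and Cauchy-Schwarz gives
\begin{equation}\label{e:CS}
\Xi\geq\frac{|x+\zeta|^2}{1+T}.
\end{equation}
For $\e=0$ we have $\zeta=\int_0^T\alpha\de t$. We write $\int_0^t\alpha\de s=b_t+t\zeta/T$, so that the effort is $\frac12\int_0^T|\dot b|^2\de t+|\zeta|^2/2T$. For $\e>0$ we have $\zeta=\sqrt{2\e}W_T$. We write $\sqrt{2\e}W_t=b_t+t\zeta/T$, and the bridge $b$ is independent of $\zeta$ under $\bP$. In both cases $X_T=F_b(\zeta)$, where $F_b(\zeta)$ is the endpoint of the solution of
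$$
X_t=x+\int_0^tu(s,X_s)\de s+b_t+t\zeta/T.
$$
By Gronwall's lemma, $F_b$ is $e^{[u]}$-Lipschitz. For $d=1$, the difference of the solutions with parameters $\zeta_1>\zeta_2$ solves $\dot y=\ell(t)y+(\zeta_1-\zeta_2)/T$ with $\int|\ell|\leq[u]$. Hence $F_b$ is increasing, with slope at least $e^{-[u]}$.

\section{The viscous problem $\Spe$}\label{s-visc}

In this section $d=1$. We show that the planner can confine the agents to an interval at almost no cost. Just before time $T$, it throws far away everything outside the interval. By continuity, some starting points may then land close to the target. They form a window of width about $e^{-[u]}$, which a noisy agent cannot afford to aim at.

Fix $I=[a,c]$ with $a<c$. For large $\Lambda$ set
$$
\delta=\Lambda^{-6},\qquad\tau=\Lambda^{-14},\qquad k=\Lambda^{15},\qquad t_0=T-\tau.
$$
Let $u^{I,\Lambda}$ vanish for $t<t_0$, and for $t\geq t_0$ let
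\begin{equation}\label{e:wall}
u^{I,\Lambda}(t,y):=k(y-c_t)_+-k(a_t-y)_+,
\end{equation}
where $c_t:=c+k\delta(t-t_0)$ and $a_t:=a-k\delta(t-t_0)$. The gain is $k\tau=\Lambda$. The walls $a_t,c_t$ recede so that an agent who is safe at $t_0$ is very unlikely to be caught later.

\begin{lemma}\label{l:wall}
Fix $\eta\in(0,T]$, numbers $\kappa,\e_0>0$ and compact sets $K_0,K\subset\R$ such that $\max_{z\in K}\dist(z,I)^2<4\kappa$. Let $X$ start from $x$ at time $T-\eta$, with feedback $u^{I,\Lambda}$. Let $p$ be the density of $X_{t_0}$ under $\bP$, and put
$$
f:=e^{-g_z/2\e},\qquad q:=pf,\qquad Z:=\int_Iq\de y.
$$
As $\Lambda\to\infty$, uniformly for $x\in K_0$, $z\in K$ and $\kappa/\Lambda\leq\e\leq\e_0$,
\begin{equation}\label{e:wallest}
\E[f(X_T)]=(1+o(1))Z,\qquad\E[f(X_T)\,\Xi]=\int_Iy^2q(y)\de y+o(Z).
\end{equation}
\end{lemma}

\begin{proof}
The density $p$ is Gaussian with mean $x$ and variance $2\e(\eta-\tau)$. On $[a-1,c+1]$, the functions $\log p$ and $\log f$ have Lipschitz constants at most $C/\e\leq C\Lambda$. Therefore
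\begin{equation}\label{e:Z}
q(a)+q(c)\leq C\Lambda Z,\qquad Z\geq e^{-C/\e}.
\end{equation}
Write $y=X_{t_0}$, and let $G$ be the event that $\sqrt{2\e}|W_t-W_s|\leq\delta$ for all $s,t\in[t_0,T]$. The increments of $W$ after $t_0$ are independent of $y$.

\smallskip
{\em Step 1: large oscillations.} We have $\bP(G^c)\leq2e^{-\delta^2/(16\e\tau)}=2e^{-\Lambda^2/(16\e)}$. Gronwall's lemma gives $\E[(1+\Xi)^2]\leq e^{C\Lambda}$. Since $f\leq1$, Cauchy-Schwarz and \eqref{e:Z} yield
$$
\E[f(X_T)(1+\Xi);G^c]\leq2Z\exp\left(C\Lambda+\frac C\e-\frac{\Lambda^2}{32\e}\right)=o(Z).
$$

{\em Step 2: the interior.} On $G\cap\{a+\delta\leq y\leq c-\delta\}$ the path stays in $I$ after $t_0$. The feedback vanishes along it, and $|X_T-y|\leq\delta$. Thus $f(X_T)=(1+O(\delta\Lambda))f(y)$ and $\Xi=y^2+O(\delta)$. By \eqref{e:Z}, the integral of $q$ over the two omitted strips of $I$ is at most $C\delta\Lambda Z$. Hence this event gives the right-hand sides of \eqref{e:wallest}. By symmetry, it remains to prove
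\begin{equation}\label{e:rest}
\E[f(X_T)(1+\Xi);G\cap\{y>c-\delta\}]=o(Z).
\end{equation}

{\em Step 3: a threshold.} We work on $G\cap\{y>c-\delta\}$. The solution driven by the first term of \eqref{e:wall} alone stays above $y-\delta>a$, so the second term never acts. Define
$$
O_t:=\sqrt{2\e}\left(e^{k(t-T)}(W_T-W_t)+k\int_t^Te^{k(t-s)}(W_s-W_t)\de s\right).
$$
This is a convex combination of increments, so $|O_t|\leq\delta$. Also $O_T=0$, and $O_t+\sqrt{2\e}W_t$ has derivative $kO_t$. It follows that $D_t:=X_t+O_t-c_t-\delta$ solves
$$
\dot D_t=k(X_t-c_t)_++kO_t-k\delta=k\max\{D_t,\,O_t-\delta\}.
$$
As $O_t\leq\delta$, the zero function is a solution, and by uniqueness $D$ keeps its sign. Finally $D_{t_0}=y-c^*$, where $c^*:=c+\delta-O_{t_0}$ lies in $[c,c+2\delta]$ and is independent of $y$.

\smallskip
{\em Step 4: the case $c-\delta<y\leq c^*$.} Here $D\leq0$, so $X_t-c_t\leq2\delta$ and the drift lies in $[0,2k\delta]$. Thus $|X_T-c|\leq5\delta\Lambda$, $f(X_T)\leq Cf(c)$, and $\Xi\leq C+4k^2\delta^2\tau\leq C\Lambda^4$. The contribution to \eqref{e:rest} is at most $C\Lambda^4\delta\,q(c)\leq CZ/\Lambda$.

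\smallskip
{\em Step 5: the case $y>c^*$.} Here $D_t=e^{k(t-t_0)}(y-c^*)$. Put $h:=D_T=e^\Lambda(y-c^*)$. Then $X_T=c_T+\delta+h\geq c+h$, and the drift is at most $k(h+2\delta)$. With $\ell:=(z-c)_+$ we obtain
$$
1+\Xi\leq C\Lambda^{16}(1+h^2),\qquad f(X_T)\leq f(c)\,e^{\ell^2/4\e}\,e^{-(h-\ell)_+^2/4\e_0}.
$$
By concavity of $\log p$, we have $p(y)\leq p(c)e^{C\Lambda(y-c)}\leq Cp(c)e^h$ for large $\Lambda$. By the hypothesis on $K$, there is a fixed $\omega>0$ with $\ell^2/4\e\leq(1-\omega)\Lambda$. We condition on the increments after $t_0$ and substitute $\de y=e^{-\Lambda}\de h$. The contribution to \eqref{e:rest} is then at most
$$
C\Lambda^{16}e^{-\omega\Lambda}q(c)\int_0^\infty(1+h^2)e^{h-(h-\ell)_+^2/4\e_0}\de h\leq C\Lambda^{17}e^{-\omega\Lambda}Z.
$$
This proves \eqref{e:rest}.
\end{proof}

\section{The deterministic problem $\Sp$}\label{s-det}

In this section $\e=0$. We show that the planner can move the population as if the agents were passive. It does so by making their value function almost constant on small cells. Maps from $\R$ to $\R$ act on vectors coordinatewise.

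\begin{lemma}\label{l:stair}
Let $\varphi\geq0$ have Lipschitz gradient, with $\partial_i\varphi$ bounded on every set where $x_i$ is bounded. Let $Y:\R\to\R$ be nondecreasing and $t_1>0$. There are regular feedbacks $u_n$ on $[0,t_1]$ for which an agent with final cost $\varphi$ has a unique optimal trajectory $X^n$ from every $x$, and for $\mu_0$-a.e. $x$
$$
X^n_{t_1}\to Y(x),\qquad\int_0^{t_1}|u_n(t,X^n_t)|^2\de t\to\frac{|Y(x)-x|^2}{t_1}.
$$
Both sequences are bounded uniformly for $x\in\supp\mu_0$.
\end{lemma}

\begin{proof}
Let $\supp\mu_0\subset[-R,R]^d$. We call {\em cells} the intervals $[\frac jn+n^{-3},\frac{j+1}n-n^{-3}]$, $j\in\mathbb Z$, that meet $[-R,R]$. On the $j$-th cell put $S_n(\xi)=Y(j/n)+n^{-4}\xi$. This map is strictly increasing. We extend it to a smooth diffeomorphism of $\R$ that is the identity outside a bounded interval independent of $n$. In particular $|S_n-\mathrm{id}|\leq C$.

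With $s=t/t_1$, let $\Gamma_t=(1-s)\,\mathrm{id}+sS_n$. Define $v$ and $u_n$ by \eqref{e:param} with $\Phi_t=S_n\circ\Gamma_t^{-1}$. The assumptions on $\varphi$ make $\nabla v$ and $u_n$ regular. The field $w(t,\Gamma_t(\xi))=(S_n(\xi)-\xi)/t_1$ is bounded uniformly in $n$.

Along the optimal trajectory we have $u_n=w-\alpha/2$ and $\dot X^n=w+\alpha/2$. The effort is at most $v(0,x)=\varphi(S_n(x))\leq C$, which gives the uniform bounds. Write $X^n_t=\Gamma_t(\xi(t))$, and let $\lambda_i>0$ be the derivative of $S_n$ at $\xi_i(t)$. Then
$$
\alpha_i=-\frac{\lambda_i\,\partial_i\varphi(S_n(\xi))}{1-s+s\lambda_i},\qquad\dot\xi_i=\frac{\alpha_i}{2(1-s+s\lambda_i)}.
$$
Since $\xi$ is bounded, we get
$$
|\alpha_i|\leq C\min\left\{\frac1s,\frac{\lambda_i}{1-s}\right\},\qquad|\dot\xi_i|\leq\frac{C\lambda_i}{(1-s)^2}.
$$

For a.e. $x$, each $x_i$ is a continuity point of $Y$ and, by Borel-Cantelli, $\dist(x_i,n^{-1}\mathbb Z)\geq2n^{-3}$ for large $n$. Fix such an $x$ and $\beta>0$. While $\xi_i$ stays in its cell and $s\leq1-\beta$, it moves by at most $Cn^{-4}\beta^{-2}$. So, for large $n$, it does not leave the cell before $s=1-\beta$. Therefore $\alpha\to0$ and $w\to(Y(x)-x)/t_1$ along the trajectory, locally uniformly on $[0,t_1)$. Both are bounded for $s\geq1/2$, and dominated convergence concludes the proof.
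\end{proof}

\section{Proof of the main results}\label{s-proof}

\subsection{Preliminary lemmas}
The next two lemmas limit the work that any feedback can extract from the agents. The first says that, on the line, agents who end to the left of their target have not pushed to the left overall.

\begin{lemma}\label{l:line}
Let $d=1$, $x,z\in\R$ and $u\in\U$.
\begin{itemize}
\item[$(i)$] If $\e=0$, every optimal trajectory satisfies $\zeta\geq0$ or $X_T\geq z$.
\item[$(ii)$] If $\e>0$, then for all $\beta,r>0$
$$
\Q_{x,z}(\zeta<-\beta,\ X_T<z-r)\leq\frac{\bP(\zeta<-\beta)}{\bP(-\beta\leq\zeta\leq0)}+C\exp\left([u]-\frac{r^2}{4\e}\right),
$$
where $C$ depends only on $T$. The first term is independent of $x,z,u$ and tends to zero with $\e$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ If $\zeta<0$ and $F_b(\zeta)<z$, keep $b$ fixed and increase $\zeta$ slightly. Both $\zeta^2/2T$ and $g_z(F_b(\zeta))$ decrease, so the trajectory is not optimal.

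$(ii)$ We prove the bound conditionally on $b$. Under $\Q_{x,z}$, the conditional density of $\zeta$ is proportional to $p(\zeta)f(\zeta)$, where now
$$
p(\zeta)=e^{-\zeta^2/4\e T},\qquad f(\zeta)=e^{-(F_b(\zeta)-z)^2/4\e}.
$$
If $F_b(0)\leq z$, then $f$ is nondecreasing on $(-\infty,0]$. Comparing $(-\infty,-\beta)$ with $[-\beta,0]$ gives the first term.

Otherwise $F_b(\zeta^*)=z$ for some $\zeta^*<0$. On the set $\{F_b<z-r\}$ we have $\zeta<\zeta^*$ and $f\leq e^{-r^2/4\e}$. The integral of $pf$ over this set is thus at most $\sqrt{\pi\e T}\,p(\zeta^*)e^{-r^2/4\e}$. On $[\zeta^*,\zeta^*+\sqrt\e e^{-[u]}]$ we have $f\geq e^{-1/4}$ and $p\geq e^{-1/4T}p(\zeta^*)$. Hence the total integral is at least $C^{-1}\sqrt\e e^{-[u]}p(\zeta^*)$. The quotient gives the second term.
\end{proof}

In higher dimension, connectedness replaces monotonicity. If the origin is costly to reach, then some point at a fixed distance from it is no costlier, and agents whose target lies in that direction prefer it.

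\begin{lemma}\label{l:space}
Let $0<a_0\leq R$ and $r>0$. There are $\delta,\kappa_0,\e_0>0$ with the following property, where $A:=\{|X_T|\leq\delta,\ |\zeta|\geq r\}$. For all $x\in\R^d$, $u\in\U$ and $\e\in[0,\e_0]$ there is a unit vector $n$ such that, whenever $|z|\leq R$ and $z\cdot n>a_0$:
\begin{itemize}
\item[$(i)$] if $\e=0$, no optimal trajectory belongs to $A$;
\item[$(ii)$] if $\e>0$ and $[u]\leq\kappa_0/\e$, then $\Q_{x,z}(A)\leq1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\rho=\min\{a_0,r^2/(64RT)\}$ and $\delta=a_0\rho/(28R)$. We may replace $g_z$ by $G_z(y):=\frac12|y|^2-z\cdot y$, as they differ by a constant. On $\{|y|\leq2\rho\}$ we have $|G_z|\leq4R\rho$ and $|\nabla G_z|\leq3R$. Moreover,
\begin{equation}\label{e:G}
G_z(y)\geq-R\delta\quad\text{if }|y|\leq\delta,\qquad G_z(\rho n)\leq-a_0\rho/2\quad\text{if }z\cdot n>a_0.
\end{equation}

$(i)$ We may assume that some trajectory belongs to $A$. Let $e_*\geq r^2/2T$ be the infimum of the effort over $A$. Every trajectory in $A$ costs the agent at least $e_*-R\delta$. If the control $\alpha=0$ gives $|X_T|\leq\rho$, it costs at most $4R\rho<e_*-R\delta$, and any $n$ works.

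Otherwise, choose $\alpha$ with trajectory in $A$ and effort below $e_*+a_0\rho/4$. The endpoint produced by $\lambda\alpha$ is continuous in $\lambda$. So for some $\lambda\in(0,1)$ it equals $\rho n$ with $|n|=1$. If $z\cdot n>a_0$, the control $\lambda\alpha$ costs less than $e_*-a_0\rho/4\leq e_*-R\delta$.

$(ii)$ We first claim that, for $\e,\omega\in(0,1]$ and $\zeta_0\in\R^d$,
\begin{equation}\label{e:gauss}
\bP(|\zeta|\geq|\zeta_0|)\leq C\omega^{-2d}\,\bP(|\zeta-\zeta_0|\leq\omega).
\end{equation}
Let $s=|\zeta_0|$. If $s\leq\omega/2$, the ball $B(\zeta_0,\omega)$ contains $B(0,\omega/2)$, which has probability at least $\omega^d/C$. If $s>\omega/2$, it contains a ball of radius $\omega/4$ on which $|\zeta|^2\leq(s-\omega/4)^2\leq s^2-s\omega/4$. We also have $\bP(|\zeta|\geq s)\leq C(1+s/\sqrt\e)^de^{-s^2/4\e T}$. The quotient of the two probabilities is then at most
$$
C\omega^{-d}(\sqrt\e+s)^de^{-s\omega/16\e T}\leq C\omega^{-2d},
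$$
which proves the claim.

We use \eqref{e:gauss} with $\omega=\min\{\delta,1\}e^{-[u]}$, so that $|F_b(\zeta)-F_b(\zeta_0)|\leq\delta$ on $B(\zeta_0,\omega)$. Split $A$ into $A_1=A\cap\{|F_b(0)|\leq\rho\}$ and $A_2=A\setminus A_1$.

For $A_1$, we condition on $b$, take $\zeta_0=0$ and use $\bP(|\zeta|\geq r)\leq Ce^{-r^2/8\e T}$. This gives
$$
\bP(A_1)\leq Ce^{2d[u]-r^2/8\e T}\,\bP(|X_T|\leq2\rho).
$$
The bound on $|G_z|$ and the choice of $\rho$ then yield $\Q_{x,z}(A_1)\leq Ce^{2d[u]-r^2/16\e T}$.

For $A_2$, consider a bridge $b$ with $|F_b(0)|>\rho$ for which $A$ can occur. Let $\zeta_0$ have least norm in $\{|F_b|\leq\rho\}$. Then $|F_b(\zeta_0)|=\rho$, and $A$ forces $|\zeta|\geq|\zeta_0|$. Applying \eqref{e:gauss} and integrating in $b$, we get
$$
\bP(A_2)\leq Ce^{2d[u]}\,\bP(\rho-\delta\leq|X_T|\leq\rho+\delta).
$$
This shell is covered by a fixed finite number of balls $B(\rho n,2\delta)$ with $|n|=1$. Choose $n$ so that the ball has the largest $\bP$-probability. If $z\cdot n>a_0$, then $G_z\leq-a_0\rho/2+6R\delta=-R\delta-a_0\rho/4$ on this ball. By \eqref{e:G}, we obtain $\Q_{x,z}(A_2)\leq Ce^{2d[u]-a_0\rho/8\e}$. It suffices to take $\kappa_0$ and then $\e_0$ small.
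\end{proof}

\subsection{Proof of Theorem \ref{t:gap}}
Let $R:=\sigma+\max\{|\theta|:\theta\in\supp\nu\}$.

\smallskip
{\em Proof of $(i)$ and $(ii)$.} Fix $\kappa_1>R^2/4$ and $\rho>0$ with $d\rho^2<1$. Apply $u^{I,\Lambda}$, with $I=[-\rho,\rho]$, to each coordinate. The resulting feedback has gain $\Lambda$, and $\Q_{x,z}$ is a product over the coordinates. We let either $\Lambda\to\infty$ with $\e$ fixed, or $\e\to0$ with $\Lambda=\kappa_1/\e$. In both cases Lemma \ref{l:wall} applies with $\eta=T$, $\kappa=\kappa_1$ and $K=[-R,R]$. It gives
$$
\int\Xi\de\Q_{x,z}\leq d\rho^2+o(1),\qquad\text{uniformly for }x\in\supp\mu_0,\ |z|\leq R.
$$
In particular $|M(0)|\leq1$ eventually. By \eqref{e:m}, the equilibrium has $|m|\leq1$, so all its targets satisfy $|z|\leq R$. Hence $2J\leq d\rho^2+o(1)$, and $\rho$ is arbitrarily small.

\smallskip
{\em Proof of $(iii)$ and $(iv)$.} There are $a_0\in(0,R]$ and $p_0>0$ such that
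$$
\nu\{\theta:\theta\cdot n>2a_0\}\geq p_0,
$$
for $n=1$ under (H1) and for all unit vectors $n$ under (H2). In the second case, take $a_0$ such that $B(0,3a_0)$ lies in the convex hull of $\supp\nu$. The left-hand side is then positive and lower semicontinuous on the unit sphere.

Since $2J\geq|m|^2$, it is enough to consider equilibria with $|m|\leq1$ and $\sigma|m|\leq a_0$. Their targets satisfy $|z|\leq R$. For each $n$ as above, $z\cdot n>a_0$ holds on a set of destinations of measure at least $p_0$.

Assume (H1). Choose $\beta>0$ with $\mu_0((\beta,\infty))>0$, and let $r=a_0/2$ and $\kappa_0<r^2/4$. By Lemma \ref{l:line} and \eqref{e:CS},
$$
2J\geq\frac{p_0}2\int\min\left\{\frac{(x-\beta)_+^2}{1+T},\frac{a_0^2}4\right\}\de\mu_0>0.
$$
This holds for $\e=0$ and all $u\in\U$, and also for small $\e>0$ and $[u]\leq\kappa_0/\e$.

Assume (H2). Choose $r>0$ with $\mu_0\{|x|>r\}>0$, and take $\delta,\kappa_0$ from Lemma \ref{l:space}. Outside $A$ we have $|X_T|>\delta$ or $|\zeta|<r$. In the same two cases, \eqref{e:CS} gives
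$$
2J\geq\frac{p_0}2\int\min\left\{\frac{(|x|-r)_+^2}{1+T},\delta^2\right\}\de\mu_0>0.
$$
The theorem follows.\hfill$\blacksquare$

\begin{remark}
The gap persists if the planner also pays a small fraction $\lambda$ of the mean effort. This can only increase $V_0$. In the proof of $(ii)$, the effort is bounded by the optimal cost of the agent. By \eqref{e:wallest} and Laplace's method, this cost is at most $|x|^2/2T+|z|^2/2+o(1)$. So the modified values satisfy $\limsup_{\e\to0}V_\e\leq C\lambda$.
\end{remark}

\subsection{Proof of Theorem \ref{t:sharp}}
Here every agent has target $L$.

\smallskip
{\em Step 1: lower bounds.} Lemma \ref{l:line}$(i)$ and \eqref{e:CS} give $V_0\geq\Psi(0)$. Let $\kappa<\infty$, $r>2\sqrt\kappa$ and $\beta>0$. The bound of Lemma \ref{l:line}$(ii)$ tends to zero uniformly for $[u]\leq\Lambda_\e$. Hence
$$
\liminf_{\e\to0}V_\e(\Lambda_\e)\geq\frac12\int\min\left\{\frac{(x-\beta)_+^2}{1+T},(L-r)_+^2\right\}\de\mu_0.
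$$
Letting $\beta\downarrow0$ and $r\downarrow2\sqrt\kappa$, we obtain the lower bound $\Psi(\kappa)$. For $\kappa=\infty$ it is trivial.

\smallskip
{\em Step 2: the first phase.} Fix $c\in(0,L]$ and small $\eta,\beta>0$, and put $t_1=T-\eta$. Suppose that we are given $\varphi\geq0$ with Lipschitz derivative and a continuous $j\geq0$ with
\begin{equation}\label{e:j}
j(y)\leq\frac12\min\left\{c,\frac{y+\eta L}{1+\eta}\right\}^2+\beta\qquad\text{for }y\geq0.
\end{equation}
These will be the costs remaining after $t_1$ for the agent and for the planner.

Let $Y(x)=x/(1+T)$ for $x\leq c\sqrt{1+T}$, and $Y(x)=x$ otherwise. By Lemma \ref{l:stair}, there is a regular feedback $u^0$ on $[0,t_1]$ whose unique optimal trajectories $\gamma_x$ satisfy
\begin{equation}\label{e:first}
\int H(\gamma_x)\de\mu_0\leq E(c,\eta)+2\beta,\qquad H(\gamma):=\frac12\int_0^{t_1}u^0(t,\gamma(t))^2\de t+j(\gamma(t_1)),
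\end{equation}
where
$$
E(c,\eta):=\frac12\int\left(\frac{(Y(x)-x)^2}{T-\eta}+\min\left\{c,\frac{Y(x)+\eta L}{1+\eta}\right\}^2\right)\de\mu_0.
$$
A direct computation gives
\begin{equation}\label{e:E}
\lim_{\eta\to0}E(c,\eta)=\frac12\int\min\left\{\frac{x^2}{1+T},c^2\right\}\de\mu_0.
\end{equation}

{\em Step 3: the upper bound for $\e=0$.} On $[t_1,T]$ take $u=\ell(t)(x-L)_+$, where $\ell=0$ before $T-\eta/2$ and $\ell=k$ afterwards. The equation in \eqref{e:HJ}, with final datum $g_L$ at time $T$, is solved by
$$
v(t,x)=\frac{(x-L)_+^2}{2\Pi(t)}+\frac{(L-x)_+^2}{2(1+T-t)},\qquad\dot\Pi=2\ell\,\Pi-1,\quad\Pi(T)=1.
$$
We have $\Pi(T-s)=e^{-2ks}+(1-e^{-2ks})/2k$ for $s\leq\eta/2$, and $\Pi(t_1)\geq\eta/2$.

An agent located at $y\leq L$ at time $t_1$ never meets the feedback, and ends at $(y+\eta L)/(1+\eta)$. For $y>L$, put $h=X_T-L$. Then $X_t-L=-\Pi(t)\alpha_t$, $\dot\alpha=-\ell\alpha$ and $\alpha_T=-h$. It follows that
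$$
0\leq h\leq\frac{2(y-L)}{\eta}e^{-k\eta/2},\qquad0\leq X_{T-s}-L\leq h\left(e^{-ks}+\frac{e^{ks}}{2k}\right)\quad\text{for }s\leq\eta/2.
$$
Hence $\int_{t_1}^Tu^2\de t\leq h^2(k+e^{k\eta}/4k)=O(1/k)$, locally uniformly in $y$.

Let $\varphi=v(t_1,\cdot)$, and let $j$ be the cost of the planner on $[t_1,T]$. For large $k$, \eqref{e:j} holds with $c=L$ on the bounded set $Y(\supp\mu_0)$, which is all that Step 2 uses. Concatenating the two phases, we obtain a regular feedback with unique optimal trajectories and $J\leq E(L,\eta)+2\beta$. By \eqref{e:E}, $V_0\leq\Psi(0)$.

\smallskip
{\em Step 4: the upper bound for $\kappa>0$.} Fix $c\in((L-2\sqrt\kappa)_+,L)$ and $\tilde\kappa\in((L-c)^2/4,\kappa)$. On $[t_1,T]$ we use $u^{I,\Lambda}$ with $I=[0,c]$ and $\Lambda=\tilde\kappa/\e$. Let $\varphi^\e(y)\geq0$ and $j^\e(y)$ be the costs of the agent and of the planner when starting from $y$ at time $t_1$. By Lemma \ref{l:wall} and Laplace's method, locally uniformly,
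$$
\varphi^\e(y)\to\varphi(y):=\min_{\xi\in I}\left\{\frac{(y-\xi)^2}{2\eta}+g_L(\xi)\right\},\qquad j^\e(y)\to j(y):=\frac12\xi(y)^2.
$$
Here $\xi(y)$ is the minimizer, namely the projection of $(y+\eta L)/(1+\eta)$ onto $I$. Thus \eqref{e:j} holds. The function $\varphi$ is the Moreau envelope of a convex function, so it has a Lipschitz derivative. On $[0,t_1]$ we use the feedback $u^0$ of Step 2. The total gain is $[u^0]+\tilde\kappa/\e$, which is at most $\Lambda_\e$ for small $\e$.

Let $\|X\|:=\sup_{t\leq t_1}|X_t|$. Uniformly for $x\in\supp\mu_0$, the denominator in \eqref{e:gibbs} equals $\E[e^{-\varphi^\e(X_{t_1})/2\e}]\geq e^{-C/\e}$. Gronwall's lemma gives $\E[\Xi^2]\leq e^{C/\e}$, and $\bP(\|X\|>N)\leq2e^{-N^2/C\e}$ for large $N$. By Cauchy-Schwarz, we can therefore fix $N$ such that
$$
\int_{\{\|X\|>N\}}(1+\Xi)\de\Q_{x,L}\to0\qquad\text{uniformly in }x.
$$
By the Markov property at $t_1$, again uniformly in $x$,
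\begin{equation}\label{e:glue}
\frac12\int\Xi\de\Q_{x,L}=\int_{\{\|X\|\leq N\}}H(X)\de\Q_{x,L}+o(1).
\end{equation}

Under $\bP$, the paths on $[0,t_1]$ satisfy a large deviation principle with speed $1/2\e$ and good rate function $\mathcal I(\gamma)=\frac12\int_0^{t_1}|\dot\gamma-u^0(t,\gamma)|^2\de t$, $\gamma(0)=x$. This follows from Schilder's theorem and the contraction principle \cite{DZ}. Under $\Q_{x,L}$ their law is tilted by $e^{-\varphi^\e(X_{t_1})/2\e}$, and $\varphi^\e\to\varphi$ uniformly on $[-N,N]$. The functional $\mathcal I(\gamma)+\varphi(\gamma(t_1))$ has compact sublevels and the unique minimizer $\gamma_x$. By Varadhan's lemma \cite{DZ}, the tilted law converges to $\delta_{\gamma_x}$.

The function $H$ is continuous, nonnegative, and bounded on $\{\|\gamma\|\leq N\}$. Hence \eqref{e:glue}, Fatou's lemma and \eqref{e:first} give
$$
\limsup_{\e\to0}V_\e(\Lambda_\e)\leq E(c,\eta)+2\beta.
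$$
We let $\beta,\eta\to0$ and then $c\downarrow(L-2\sqrt\kappa)_+$.

\smallskip
{\em Step 5: the upper bound for $\kappa=0$.} The feedback of Step 3 does not depend on $\e$. Since $\Lambda_\e\to\infty$, it is admissible for small $\e$. We apply the large deviation argument of Step 4 on the whole interval $[0,T]$, with $\varphi^\e=g_L$ and $j^\e(y)=y^2/2$. This gives $\limsup_{\e\to0}V_\e(\Lambda_\e)\leq E(L,\eta)+2\beta$, and we conclude by \eqref{e:E}.\hfill$\blacksquare$

\begin{remark}
In the setting of Theorem \ref{t:sharp}, the viscous problem also selects the wrong final distribution. Minimizing sequences for $V_\e$ satisfy $\mu_T\to\delta_0$. For $\e=0$, Lemma \ref{l:line}$(i)$ gives $\int_0^Tu^2\de t\geq(x-X_T)_+^2/T$ whenever $X_T<L$. So $\mu_T\to\delta_0$ would imply $\liminf J\geq\frac1{2T}\int x^2\de\mu_0>V_0$.
\end{remark}

\subsection{Proof of Proposition \ref{p:nogap}}
Fix $\rho>0$ and $t_1=T/2$, and let $Y(s)=\rho\lfloor s/\rho\rfloor$. The set $Y(\supp\mu_0)$ consists of finitely many points $x^i$. We build a feedback on $[t_1,T]$ under which an agent at $x^i$ moves close to the origin at its own expense.

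As $d\geq2$, we can choose points $y^i\neq L$ with $|y^i|\leq\rho$ on distinct rays from $L$. By general position, there are smooth curves $\gamma_i:[t_1,T]\to\R^d$ from $x^i$ to $y^i$ such that
$$
\dot\gamma_i(T)=L-y^i,\qquad\dot\gamma_i(t)\neq0,\qquad\gamma_i(t)\neq\gamma_j(t)\quad\text{for }i\neq j.
$$
Define $\chi_i(t)=L+r_i(t)(y^i-L)$, where $r_i(t)\geq1$ is determined by
$$
g_L(\chi_i(t))=g_L(y^i)+\frac12\int_t^T|\dot\gamma_i|^2\de s.
$$
Let the matrix $N_i$ solve $\dot N_i=|\dot\gamma_i|^{-2}\ddot\gamma_i\dot\gamma_i'N_i$ with $N_i(T)=I$. Then $N_i(t)\dot\gamma_i(T)=\dot\gamma_i(t)$. Put $M_i=N_i'/r_i$.

Let $\Theta_t$ and $\tilde\Theta_t$ be the flows, equal to the identity at time $T$, of two smooth compactly supported vector fields. The first field equals $\dot\gamma_i(t)$ near $\gamma_i(t)$. The second equals $\dot\chi_i+\dot M_iM_i^{-1}(x-\chi_i)$ near $\chi_i(t)$. Then $\Phi_t:=\tilde\Theta_t\circ\Theta_t^{-1}$ maps $\gamma_i(t)$ to $\chi_i(t)$ with differential $M_i(t)$. For $v(t,\cdot)=g_L\circ\Phi_t$ we get
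$$
\nabla v(t,\gamma_i)=M_i'(\chi_i-L)=-\dot\gamma_i,\qquad\frac{\mathrm d}{\mathrm dt}v(t,\gamma_i)=-\frac12|\dot\gamma_i|^2.
$$
Hence $\partial_tv=\frac12|\nabla v|^2$ on the curves.

Near the curves $\nabla v\neq0$, and the feedback $(\frac12|\nabla v|^2-\partial_tv)\nabla v/|\nabla v|^2$ solves the equation in \eqref{e:HJ}. This equation is affine in $u$, so we can glue this feedback to the one in \eqref{e:param} with a cutoff. The result is regular and vanishes on the curves. Therefore $\gamma_i$ is the optimal trajectory from $x^i$. The remaining cost $j$ of the planner is continuous, and $j(x^i)\leq\rho^2/2$.

Finally, $\varphi=v(t_1,\cdot)$ equals $g_L$ outside a compact set, so Lemma \ref{l:stair} applies on $[0,t_1]$. It gives $V_0\leq d\rho^2/T+\rho^2/2$, and $\rho$ is arbitrary.\hfill$\blacksquare$

\section{Conclusions and future perspectives}\label{s-concl}

With two levels of optimization and Lipschitz feedbacks, the LQ structure does not justify the vanishing viscosity method. Under (H1) or (H2), continuity of the flow always leaves some deterministic agents a way to avoid doing the work of the planner. Noise closes this way once the gain is a large enough multiple of $1/\e$. For the scalar problem of Theorem \ref{t:sharp}, the method is valid for diverging gain bounds of size $o(1/\e)$, and the limit value reaches zero at the gain $L^2/4\e$.

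Under (H2) we have found only the order of the critical gain. We do not know the exact limit of $V_\e(\kappa/\e)$ there, nor whether diverging gain bounds of size $o(1/\e)$ recover $V_0$. The same questions remain open for general linear drifts and for running costs on the state.

\end{document}
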